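\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\def\Prob{\mathbb{P}}
\def\sigmaN{\sigma_{\!N}}
\def\sigmaZ{\sigma_{\!Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Leakage of a Protected Secret Without Cumulants:\\
A Short Proof Under a Finite Moment Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof, by dominated convergence, of the formula of Rioul, Cheng and Guilley for the information leaked by a masked secret in strong Gaussian noise. The proof covers every order $K\geq2$ of the first secret-dependent moment, provided that the sensitive variable has a finite moment of order $2K$. An example shows that no moment of lower order suffices.
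\end{abstract}

\section{Introduction}

A cryptographic device holds a secret $X$ and manipulates a real-valued \emph{sensitive variable} $Z$, which depends on $X$ and on internal randomness. An attacker who monitors a side channel obtains $Y=Z+N$, where the measurement noise $N\sim\mathcal{N}(0,\sigmaN^2)$ is independent of $(X,Z)$. Masking is designed to hide the secret from the first few moments of $Z$:
\begin{equation}\label{eq-balance}
\E(Z^k|X)=\E(Z^k)\quad\text{a.s.}\qquad(1\leq k<K).
\end{equation}
The first order $K$ at which this equality fails is known as the \emph{high-order correlation immunity} order~\cite{carlet}. The designer would like to know how much mutual information\footnote{Logarithms are to base $e$.} $I(X;Y)$ is left when the noise is strong.

Carlet et al.~\cite{carlet} stated the rate $O(\sigmaN^{-2K})$, on the basis of a cumulant approximation due to Cardoso~\cite{cardoso}. Rioul, Cheng and Guilley~\cite[Thm.~1]{rcg} pointed out a gap in that derivation and gave an asymptotic equivalent for $3\leq K\leq6$. They write $I(X;Y)$ as a difference of two divergences from a Gaussian, and expand each of them to twelfth order using a Gram-Charlier series and integrals of products of three and four Hermite polynomials. The cross-terms are then seen to cancel by inspection.

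The closest other result we know of is due to Chen and Niles-Weed~\cite[Thm.~2.5]{cnw}. For two fixed sub-Gaussian laws with matching low-order moments, both smoothed by a wide Gaussian, they find the equivalent of the $\chi^2$ divergence and then that of the Kullback-Leibler divergence. Their analysis rests on $L^p$ estimates of a Taylor remainder~\cite[Lemma~4.3]{cnw}. Summing over the values of $X$, their theorem already yields the formula of~\cite{rcg} at every order when $X$ takes finitely many values and $Z$ is sub-Gaussian. Related nonasymptotic bounds for Gaussian mixtures appear in~\cite{brw,wy}.

In this paper we give a direct proof, which uses none of these results and needs neither a finite secret nor sub-Gaussian tails.

\begin{theorem}\label{thm-main}
Let $K\geq2$, and let $X,Z$ be any real-valued random variables satisfying~\eqref{eq-balance} and $\E(Z^{2K})<\infty$. Then
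\begin{equation}\label{eq-limit}
\lim_{\sigmaN\to\infty}\sigmaN^{2K}\,I(X;Y)=\frac{\Var\bigl(\E(Z^K|X)\bigr)}{2\cdot K!}.
\end{equation}
In particular, if $\E(Z^K|X)$ is not a.s.\ constant, then with $\sigmaZ^2=\Var(Z)$,
\begin{equation}\label{eq-main}
I(X;Y)\sim\frac{\Var\bigl(\E(Z^K|X)\bigr)}{2\cdot K!\cdot(\sigmaN^2+\sigmaZ^2)^K}\qquad(\sigmaN\to\infty).
\end{equation}
\end{theorem}

For $3\leq K\leq6$, formula~\eqref{eq-main} is the main theorem of~\cite{rcg}. That paper works with the cumulants of $Z$ without stating an integrability assumption, but one is needed: we show in Theorem~\ref{thm-sharp} that, for every $K\geq2$, formula~\eqref{eq-main} can be false even though $X$ is a single bit and all moments of $Z$ of order less than $2K$ are finite.

The idea of the proof is to compare the law of $Y$ given $X$ directly with the law of $Y$, through the nonnegative integrand
\begin{equation}\label{eq-phi}
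\varphi(p,q)=p\log\frac pq-p+q\qquad(p,q>0).
\end{equation}
The balanced moments cancel in the difference $p-q$ of the two densities, and $\varphi$ is of second order in this difference, so that no cross-term is ever produced. As in~\cite[Eqs.~(3.5), (4.2)]{cnw}, we expand the Gaussian likelihood ratio in Hermite polynomials and bound its average from below by Jensen's inequality. The $L^p$ estimates and the $\chi^2$ step are replaced by a \emph{pointwise} bound, obtained by cutting the expansion at a radius that grows with the observation. Dominated convergence then applies in the secret and the observation at once.

Section~\ref{sec-bounds} establishes two elementary inequalities. Section~\ref{sec-mi} deduces Theorem~\ref{thm-main}. Section~\ref{sec-example} works out the case of Boolean masking and uses it to show that the exponent $2K$ cannot be lowered. Section~\ref{sec-conclusion} sums up.

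\section{Pointwise Bounds on Density and Divergence}
\label{sec-bounds}

\subsection{Density Expansion}

Let $g$ be the standard Gaussian density. The likelihood ratio of a shift by $s$ is the generating function of the Hermite polynomials:
\begin{equation}\label{eq-L}
L(s,y)=\frac{g(y-s)}{g(y)}=e^{sy-s^2/2}=\sum_{k\geq0}H_k(y)\frac{s^k}{k!}.
\end{equation}
Clearly $0<L(s,y)\leq e^{y^2/2}$. The only further property of these polynomials that we use is the classical normalization $\int gH_K^2=K!$. Let
\begin{equation*}
R(s,y)=\sum_{k\geq K}H_k(y)\frac{s^k}{k!}=L(s,y)-\sum_{k<K}H_k(y)\frac{s^k}{k!}.
\end{equation*}

\begin{lemma}[Remainder Bound]\label{lem-R}
Let $K\geq2$. There are positive functions $A,B$ with $\int gA^2<\infty$ and $\int(1+y^2)gB<\infty$ such that, for all real $s$ and $y$,
\begin{equation}\label{eq-R}
|R(s,y)|\leq|s|^KA(y)+s^{2K}B(y).
\end{equation}
\end{lemma}

\begin{IEEEproof}
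Set
\begin{equation*}
r=1+\frac{|y|}{5},\qquad A=e^{r|y|+r^2/2},\qquad B=\frac{e^{y^2/2}}{r^{2K}}.
\end{equation*}
Both integrals are finite, since $gA^2=e^{-3y^2/50+O(|y|)}$ and $(1+y^2)gB=O(|y|^{2-2K})$ as $|y|\to\infty$. Multiplying the power series of $e^{sy}$ and $e^{-s^2/2}$ and taking absolute values of all terms gives
\begin{equation}\label{eq-majorant}
\sum_{k\geq0}|H_k(y)|\frac{r^k}{k!}\leq e^{r|y|}e^{r^2/2}=A.
\end{equation}
If $|s|\leq r$, then $|s|^k\leq|s|^Kr^k$ for all $k\geq K$, so the first expression of $R$ gives $|R|\leq|s|^KA$. If $|s|>r$, then $|s|^k\leq|s|^Kr^k$ for all $k<K$, so the second gives $|R|\leq|s|^KA+L$, and here $L\leq e^{y^2/2}\leq s^{2K}B$.
\end{IEEEproof}

\subsection{Divergence Bound}

As a function of $p$, the integrand~\eqref{eq-phi} vanishes at $q$ together with its first derivative $\log(p/q)$, and its second derivative is $1/p$. By Taylor's formula,
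\begin{equation}\label{eq-taylor}
\varphi(p,q)=\frac{(p-q)^2}{2\xi}\geq0
\end{equation}
for some $\xi$ between $p$ and $q$. The next lemma combines two standard bounds on $\varphi$, one for each term of~\eqref{eq-R}.

\begin{lemma}\label{lem-phi}
If $0<p\leq e^{y^2/2}$, $q\geq\frac12$, and $|p-q|\leq a+b$ with $a,b\geq0$, then
\begin{equation*}
\varphi(p,q)\leq8a^2+2(1+y^2)\,b.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
If $|p-q|\leq2a$, the inequality $\log\frac pq\leq\frac pq-1$ gives $\varphi\leq(p-q)^2/q\leq8a^2$. Otherwise $|p-q|\leq2b$. In that case $\varphi\leq q-p\leq2b$ when $p\leq q$, while for $p>q$ we have $\varphi=\int_q^p\log\frac uq\,\mathrm{d}u\leq2b\log(2e^{y^2/2})\leq2(1+y^2)b$.
\end{IEEEproof}

\section{Asymptotic Equivalent of Mutual Information}
\label{sec-mi}

\begin{IEEEproof}[Proof of Theorem~\ref{thm-main}]
Let $\Delta(x)=\E(Z^K|X=x)-\E(Z^K)$. Subtracting a constant from $Z$ does not change $I(X;Y)$, and by the binomial formula it preserves both~\eqref{eq-balance} and $\Delta$. We may thus assume $\E(Z)=0$. Fix a regular conditional law of $Z$ given $X$, and discard the null set of values $x$ for which~\eqref{eq-balance} fails or $\E(Z^{2K}|X=x)$ is infinite.

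Put $t=1/\sigmaN$. The variable $tY$ has density $gp_t$ given $X=x$, and unconditional density $gq_t$, where
\begin{equation*}
p_t=\E\bigl(L(tZ,y)\,|\,X=x\bigr),\qquad q_t=\E L(tZ,y).
\end{equation*}
Since $I(X;Y)=I(X;tY)$ and both densities integrate to one,
\begin{equation}\label{eq-I}
\sigmaN^{2K}I(X;Y)=\E\int\frac{\varphi(p_t,q_t)}{t^{2K}}\,g(y)\,\mathrm{d}y,
\end{equation}
the expectation being over $x=X$. By~\eqref{eq-balance}, the terms of degree $k<K$ in~\eqref{eq-L} contribute equally to $p_t$ and $q_t$. Hence
\begin{equation}\label{eq-diff}
p_t-q_t=\E\bigl(R(tZ,y)\,|\,X=x\bigr)-\E R(tZ,y).
\end{equation}

\emph{Pointwise limit.} Fix $x,y$ and let $t\to0$. Then $t^{-K}R(tZ,y)\to Z^KH_K(y)/K!$, and for $t\leq1$ this convergence is dominated by $|Z|^KA(y)+Z^{2K}B(y)$, by Lemma~\ref{lem-R}. Thus~\eqref{eq-diff} gives $t^{-K}(p_t-q_t)\to\Delta(x)H_K(y)/K!$. Also $p_t,q_t\to1$ by bounded convergence. By~\eqref{eq-taylor},
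\begin{equation}\label{eq-pointwise}
\frac{\varphi(p_t,q_t)}{t^{2K}}\longrightarrow\frac{\Delta(x)^2H_K(y)^2}{2\,(K!)^2}.
\end{equation}

\emph{Domination.} We have $p_t\leq e^{y^2/2}$. As $Z$ is centered, Jensen's inequality gives $q_t\geq e^{-t^2\sigmaZ^2/2}\geq\frac12$ for all $y$, as soon as $t\sigmaZ\leq1$. Let $M_j=\E(|Z|^j\,|\,X=x)+\E|Z|^j$. By~\eqref{eq-diff} and Lemma~\ref{lem-R},
\begin{equation*}
|p_t-q_t|\leq t^KM_KA+t^{2K}M_{2K}B,
\end{equation*}
and Lemma~\ref{lem-phi} yields
\begin{equation}\label{eq-dom}
0\leq\frac{\varphi(p_t,q_t)}{t^{2K}}\leq8M_K^2A^2+2M_{2K}(1+y^2)B.
\end{equation}
The right-hand side does not depend on $t$. It has a finite integral in~\eqref{eq-I}, by Lemma~\ref{lem-R} and because $\E M_K^2\leq4\E(Z^{2K})$ (Jensen's inequality) and $\E M_{2K}=2\E(Z^{2K})$.

By dominated convergence, \eqref{eq-I} tends to
\begin{equation*}
\frac{\E\bigl(\Delta(X)^2\bigr)}{2\,(K!)^2}\int gH_K^2=\frac{\Var\bigl(\E(Z^K|X)\bigr)}{2\cdot K!}.
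\end{equation*}
This is~\eqref{eq-limit}. When the limit is nonzero, \eqref{eq-main} follows from $\sigmaN^2+\sigmaZ^2\sim\sigmaN^2$.
\end{IEEEproof}

\begin{remark}
The two lemmas are only needed for unbounded $Z$. Suppose that the centered variable satisfies $|Z|\leq m$, as in a Hamming weight model, and let $tm\leq1$. The inequality in~\eqref{eq-majorant}, taken with $r=1$, gives $|R(tZ,y)|\leq(tm)^Ke^{|y|+1/2}$. The domination step then reduces to
\begin{equation*}
\frac{\varphi(p_t,q_t)}{t^{2K}}\leq\frac{(p_t-q_t)^2}{t^{2K}q_t}\leq8m^{2K}e^{2|y|+1}.
\end{equation*}
\end{remark}

\begin{remark}
It is argued in~\cite[Rem.~7]{rcg} that, when the third cumulant of $Z$ is nonzero, a cross-term of order $\sigmaN^{-14}$ alters the equivalent at $K=7$ and the rate at $K=8$. Theorem~\ref{thm-main} shows that this does not happen when $\E(Z^{2K})<\infty$. The explanation is that the coefficient of this cross-term is a multiple of $\int gH_3^2H_8$, which is zero because $H_8$ is orthogonal to all polynomials of degree less than $8$.
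\end{remark}

\section{Examples from Boolean Masking}
\label{sec-example}

\subsection{Hamming Weight Leakage}

Let $K\geq2$ and split a uniform secret bit as $X=S_1\oplus\cdots\oplus S_K$, where the shares $S_i$ are independent uniform bits. Their Hamming weight $W=S_1+\cdots+S_K$ has the parity of $X$, so that
\begin{equation*}
\Prob(W=j|X=x)-\Prob(W=j)=\frac{(-1)^{j+x}}{2^K}\binom Kj.
\end{equation*}
The finite difference $\sum_j(-1)^j\binom Kj j^k$ equals $0$ for $k<K$ and $(-1)^KK!$ for $k=K$. Therefore $W$ satisfies~\eqref{eq-balance}, and
\begin{equation}\label{eq-W}
\E(W^K|X)-\E(W^K)=(-1)^{K+X}\,\frac{K!}{2^K}.
\end{equation}
For $Z=W$ we have $\sigmaZ^2=K/4$, and Theorem~\ref{thm-main} gives
\begin{equation*}
I(X;Y)\sim\frac{K!}{2\,(4\sigmaN^2+K)^K}.
\end{equation*}

\subsection{Leakage with a Heavy-Tailed Gain}

Multiplying $W$ by an independent random gain keeps the moments balanced. However, a rare and very large gain lifts $W$ above the noise and exposes the secret.

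\begin{theorem}\label{thm-sharp}
For every $K\geq2$ there are a uniform bit $X$ and a discrete variable $Z$ satisfying~\eqref{eq-balance}, with $\E|Z|^\alpha<\infty$ for all $0<\alpha<2K$ and $0<\Var\bigl(\E(Z^K|X)\bigr)<\infty$, such that
\begin{equation*}
\limsup_{\sigmaN\to\infty}\ \sigmaN^{2K}\,I(X;Y)=\infty.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
Take $X,W$ as above and $Z=TW$, where $T$ is independent of the shares and takes the value $\tau_n=e^{n^2}$ with probability $\pi_n=c\,e^{n}\tau_n^{-2K}$ ($n\geq1$, $c$ a normalizing constant). Then $\E(T^\alpha)<\infty$ for $\alpha<2K$. Since $\E(Z^k|X)=\E(T^k)\E(W^k|X)$ for $k\leq K$, condition~\eqref{eq-balance} holds, and $\Var\bigl(\E(Z^K|X)\bigr)$ is finite and positive by~\eqref{eq-W}.

Let $\sigmaN=\tau_n/n^2$ with $n\to\infty$, and consider the event $F=\{Y>(K-\frac12)\tau_n\}$. Its probability is
\begin{equation*}
v\geq\Prob(T=\tau_n,\,W=K,\,N\geq0)=2^{-K-1}\pi_n.
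\end{equation*}
Let $x_0$ be the parity of $K-1$. Given $X=x_0$ we have $W\leq K-1$, so $F$ requires $T>\tau_n$ or $N>\tau_n/2$. Since $\pi_{n+1}/\pi_n\to0$,
\begin{equation*}
u=\Prob(F|X=x_0)\leq\sum_{j>n}\pi_j+e^{-n^4/8}=o(\pi_n).
\end{equation*}
Thus $u/v\to0$. By data processing, $I(X;Y)\geq I(X;\mathbf{1}_F)$. The latter is the sum of the nonnegative terms $\frac12\varphi\bigl(\Prob(G|X=x),\Prob(G)\bigr)$ over $x\in\{0,1\}$ and $G\in\{F,F^c\}$. Keeping only one of them,
\begin{equation*}
I(X;Y)\geq\frac12\varphi(u,v)=\frac v2\,\varphi\Bigl(\frac uv,1\Bigr)\sim\frac v2.
\end{equation*}
Finally, $\sigmaN^{2K}v\geq2^{-K-1}c\,e^nn^{-4K}\to\infty$.
\end{IEEEproof}

\section{Conclusion}
\label{sec-conclusion}

The leakage formula of~\cite{rcg} follows from a single Taylor coefficient of the Gaussian likelihood ratio and an explicit dominating function. It holds for an arbitrarily distributed secret and at every order $K\geq2$ as soon as $\E(Z^{2K})$ is finite, and the exponent $2K$ in this condition is the smallest possible.

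\end{document}
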